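\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\title{Diagonal Floors of Random Correlation Matrices:\\ Size, Support, and Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A floor of a correlation matrix $C$ is a nonnegative diagonal matrix $\Psi$ for which $C-\Psi$ is positive semidefinite. When $C$ is uniform on the $n\times n$ elliptope, the best constant floor has trace of order $1/n$. We determine the floor with the largest trace. Its trace is asymptotic to $\tfrac{9\pi^2}{16}n^{-1}\log^2n$, the number of its positive entries is asymptotic to $\tfrac{9\pi^2}{32}\log^2n$, and the nullity of $C-\Psi$ is asymptotic to $\tfrac32\log n$. For the Wishart matrix behind the uniform law, the positive entries of the optimal floor are exactly independent exponential variables given their positions, at every $n$, and this law carries over to $C$ in total variation. We obtain all three limits for $\operatorname{LKJ}(\eta)$ laws with $\eta$ of order $\log n$, and show that beyond this scale a constant floor is optimal to first order.

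\textbf{MSC2020 subject classifications:} Primary 60B20, 62H25; secondary 90C22, 60F10.
\end{abstract}

\section{Introduction}

Several statistical procedures begin by removing as much as possible from the diagonal of a correlation matrix. Let $\mathcal{E}_n$ be the elliptope of $n\times n$ correlation matrices. We call $\Psi=\diag(\psi_1,\ldots,\psi_n)$ a \emph{floor} of a positive definite matrix $M$ if $0\preceq\Psi\preceq M$, and we set
\begin{equation}\label{eq:primal}
\tau(M)=\max\{\tr\Psi:\Psi\text{ is a floor of }M\}.
\end{equation}
Hansen (2026, theorem~1) found the exact law of the largest \emph{constant} floor of a uniform draw $C$ from $\mathcal{E}_n$. Its height $\lambda_{\min}(C)$ is $\operatorname{Beta}(1,n(n-1)/2)$, so its trace has mean close to $2/n$. We ask what happens when each variable may have its own height. How much more can be removed, from which variables, and what remains?

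The question matters for three reasons. First, (\ref{eq:primal}) is constrained minimum trace factor analysis (ten Berge et al., 1981), in which $\psi_i$ is the unique variance of variable $i$. Second, it defines the greatest lower bound to the reliability of a test (Bentler and Woodward, 1980). Third, it is the semidefinite construction of knockoff variables (Barber and Cand\`es, 2015), for which the constant floor is the equicorrelated alternative. The uniform law describes these procedures on most of the elliptope, and also on a Gaussian sample with barely more observations than variables.

This paper answers the question with two arguments. The first is exact. The Wishart law with $n+1$ degrees of freedom is memoryless, and the optimality conditions for (\ref{eq:primal}) do not involve the sizes of the positive $\psi_i$. These entries are therefore independent exponentials given the support (Theorem~\ref{thm:exact}). The second is an entropy calculation at the hard edge of the spectrum. The optimal floor uses the few variables that are nearly orthogonal to the bottom eigenvectors, and a choice among $n$ variables can pay for a relative entropy of $\log n$. The result is a gain of order $\log^2n$ over the constant floor, carried by a number of variables of the same order (Theorem~\ref{thm:uniform}). Theorem~\ref{thm:LKJ} extends the limits to the LKJ family.

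The problem goes back to Ledermann (1940), and its sampling theory in fixed dimension is due to Shapiro (1982) and Shapiro and ten Berge (2000). The closest high-dimensional results concern linear optimization over $\mathcal{E}_n$, whose dual is (\ref{eq:primal}) without the sign constraint. Montanari and Sen (2016) show that the spectral bound gives the leading value for Gaussian objectives. Esfandiari and Hajiaghayi (2026) find the next term, the optimal rank, and the dual nullity for orthogonally invariant objectives whose spectral density vanishes at the edge. As in their work, our dual solution weights the extreme eigenvalues up to a common level, and our nullity bound counts the eigenvalues of a preconditioned slack matrix. Our setting lies outside these results. The spectral density of a uniform draw is unbounded at its lower edge, the sign constraint binds for almost every variable, and the spectral bound has the wrong order. To our knowledge, neither the order $\log^2n$ nor the exact law has been noted before. The proof of the exact law is a semidefinite version of the device of Dyer et al.\ (1986), who condition on the optimal basis of a linear program with exponential costs. The entropy calculation follows the principle of Chatterjee and Diaconis (2018) that a sample reaches a second law once its logarithmic size exceeds the relative entropy.

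\section{Exact Results on Floors}

Throughout, $\nu=n+2\eta-1$, $W\sim W_n(\nu,I_n)$ is Wishart, and $C=D^{-1}WD^{-1}$ with $D=\diag(W_{ii}^{1/2})$. Then $C$ has the $\operatorname{LKJ}(\eta)$ law of Lewandowski et al.\ (2009), with density proportional to $\det(C)^{\eta-1}$; see Hansen (2026, proposition~4). The uniform law is $\eta=1$. The Pearson matrix of $T$ observations on independent Gaussian variables has $\eta=(T-n)/2$. In limit statements $n\rightarrow\infty$ and $\eta$ may depend on $n$.

We start with a floor that is chosen in advance.

\begin{proposition}\label{prop:fixed}
If $C$ is uniform on $\mathcal{E}_n$ and $\psi\in[0,1)^n$, then $\Pr(C\succeq\Psi)=\prod_i(1-\psi_i)^{(n-1)/2}$.
\end{proposition}

\noindent{\bf Proof.}
The map $B\mapsto\Psi+(I_n-\Psi)^{1/2}B(I_n-\Psi)^{1/2}$ is a bijection from $\mathcal{E}_n$ onto $\{C\in\mathcal{E}_n:C\succeq\Psi\}$. It multiplies entry $(i,j)$, $i<j$, by $\sqrt{(1-\psi_i)(1-\psi_j)}$, and the product of these factors is the Jacobian.\hfill$\square$

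\medskip
This extends the homothety of Hansen (2026). A prescribed floor with trace $y/n$ is feasible with limiting probability $e^{-y/2}$, however the trace is divided. Unequal heights can therefore help only if they are adapted to $C$.

The dual of (\ref{eq:primal}) is
\begin{equation}\label{eq:dual}
\tau(M)=\min\{\tr(MX):X\succeq0,\ X_{ii}\geq1\text{ for all }i\}.
\end{equation}
Both programs are strictly feasible, so both optima are attained, and a feasible pair is optimal if and only if
\begin{equation}\label{eq:KKT}
(M-\Psi)X=0\qquad\text{and}\qquad\psi_i(X_{ii}-1)=0\quad\text{for all }i.
\end{equation}
The diagonal of $(M-\Psi)X=0$ gives $\psi_i=(MX)_{ii}/X_{ii}$, so the optimal floor $\Psi(M)$ is unique. We denote its support and the nullity of the residual by
$$
A(M)=\{i:\psi_i(M)>0\},\qquad r(M)=\dim\ker(M-\Psi(M)).
$$

\begin{theorem}[Memoryless floors]\label{thm:exact}
Let $n\geq1$ and $\eta>0$. Given $A(W)=A$ and the residual $S=W-\Psi(W)$, the vector $(\psi_i(W))_{i\in A}$ has density on $(0,\infty)^A$ proportional to
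$$
\det(S+\Psi)^{\eta-1}e^{-\tr\Psi/2}.
$$
In particular, if $\eta=1$, then given $A$ the positive entries are i.i.d.\ $\chi^2_2$ and independent of $S$, and $\tau(W)\sim\chi^2_{2|A|}$.
\end{theorem}

\noindent{\bf Proof.}
Fix $A$ and all entries of $M$ except $(M_{ii})_{i\in A}$. Let $\Omega$ be the set of values of $(M_{ii})_{i\in A}$ for which $M\succ0$ and $A(M)=A$. Take a point of $\Omega$, with residual $S$ and dual solution $X$. If $\Psi^*\succeq0$ is diagonal with support $A$, then $S+\Psi^*$ has the same kernel as $M$ and is therefore positive definite. The pair $(\Psi^*,X)$ satisfies (\ref{eq:KKT}) for this matrix. Hence $\Omega$ contains the orthant $(S_{ii})_{i\in A}+(0,\infty)^A$, and the residual equals $S$ throughout it. Any two such orthants intersect, so they have the same residual. Thus $\Omega$ is empty or a single orthant, and on $\{A(W)=A\}$ conditioning on $S$ is the same as conditioning on the fixed entries. The claim follows by restricting the Wishart density, proportional to $\det(M)^{\eta-1}e^{-\tr M/2}$, to this orthant.\hfill$\square$

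\medskip
For $\eta=1$ the theorem gives $\E\tau(W)=2\E|A(W)|$ at every $n$. The next result links the support to the value for larger $\eta$.

\begin{corollary}\label{cor:stein}
Let $\eta\geq1$ and $\Delta=|A(W)|+(\eta-1)\tr(W^{-1}\Psi(W))-\tfrac12\tau(W)$. Then $\E[\Delta^2/(1+\tau(W))]\leq2$.
\end{corollary}

\section{Size, Support, and Rank of the Optimal Floor}

\subsection{The Uniform Law}

\begin{theorem}[Optimal floor]\label{thm:uniform}
Let $C$ be uniformly distributed on $\mathcal{E}_n$. Then
$$
\frac{n\tau(C)}{\log^2n}\pto\frac{9\pi^2}{16},\qquad
\frac{|A(C)|}{\log^2n}\pto\frac{9\pi^2}{32},\qquad
\frac{r(C)}{\log n}\pto\frac32.
$$
Moreover, the law of $(n+1)\Psi(C)$ is within $o(1)$ in total variation of a law under which the positive entries are i.i.d.\ $\chi^2_2$ given their positions.
\end{theorem}

So a typical positive entry of the optimal floor is about as large as the whole trace of the best constant floor.

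The constants come from the following outline, which the Appendix turns into a proof. Write $nW=U\Lambda U'$ with $U$ orthogonal and $\Lambda=\diag(\mu_1,\ldots,\mu_n)$, $\mu_1\leq\cdots\leq\mu_n$. Let $g_i'$ be the $i$th row of $\sqrt nU$. A nonnegative diagonal $\Psi$ is a floor of $W$ if and only if
\begin{equation}\label{eq:rows}
\textstyle\sum_i\psi_ig_ig_i'\preceq\Lambda.
\end{equation}
The leading coordinates of the $g_i$ are nearly standard normal. A floor with trace $V$ must use rows whose average square in coordinate $k$ is at most $\mu_k/V$. The relative entropy of this change of variance is $\sum_k\phi(\mu_k/V)$, where
$$
\phi(x)=\tfrac12(x-1-\log x)\quad\text{for }0<x<1,\qquad\phi(x)=0\quad\text{for }x\geq1.
$$
Such rows exist as long as the sum is below $\log n$. Since $\mu_k\approx\pi^2k^2/4$, the sum is about $4\sqrt V/(3\pi)$, and equating it to $\log n$ gives the first limit. Theorem~\ref{thm:exact} then gives the second. The third counts the eigenvalues $\mu_k$ below $V$.

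\subsection{The Logarithmic Scale of the LKJ Family}

For $\theta\geq0$ define the measure
$$
\rho_\theta(du)=\frac{\sqrt{u-\theta^2}}{\pi u}\,du,\qquad u>\theta^2.
$$
The function $v\mapsto\int\phi(u/v)\rho_\theta(du)$ increases continuously and strictly from zero to infinity on $(\theta^2,\infty)$. Let $v_\theta$ be the point where it equals one, and set
$$
k_\theta=\rho_\theta[0,v_\theta],\qquad
\kappa_\theta=\int\min\{1,v_\theta/u\}\rho_\theta(du),\qquad
a_\theta=\tfrac12v_\theta-\theta\kappa_\theta.
$$
We have $a_\theta>0$, because $\int u^{-1}\rho_\theta(du)=1/(2\theta)$ for $\theta>0$.

\begin{theorem}[LKJ floors]\label{thm:LKJ}
Let $C\sim\operatorname{LKJ}_n(\eta)$ with $\eta\geq1$.\newline
(i) If $\eta/\log n\rightarrow\theta\in[0,\infty)$, then
$$
\frac{n\tau(C)}{\log^2n}\pto v_\theta,\qquad
\frac{|A(C)|}{\log^2n}\pto a_\theta,\qquad
\frac{r(C)}{\log n}\pto k_\theta,
$$
and $\tau(C)/(n\lambda_{\min}(C))\pto v_\theta/\theta^2\in(1,\infty]$.\newline
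(ii) If $\eta/\log n\rightarrow\infty$, then $\tau(C)/(n\lambda_{\min}(C))\pto1$.
\end{theorem}

Hansen (2026, theorem~4) identifies two scales for $\eta$, namely $n$ for the limiting spectrum and $n^2$ for the Frobenius distance from $I_n$. Theorem~\ref{thm:LKJ} adds a third and much smaller one, $\log n$, at which the advantage of unequal heights disappears. For $\eta$ proportional to $n$, part (ii) is the familiar agreement of a random semidefinite program with its spectral bound, and we use the projection argument of Montanari and Sen (2016). Its purpose here is to show that $\log n$ is the threshold.

Part (i) is proved for $W$ and then transferred to $C$. The transfer is immediate for the value, but not for the support or the rank, which are discontinuous functions of the matrix.

\begin{proposition}\label{prop:wishart}
Let $\eta\geq1$ and $\eta/\log n\rightarrow\theta\in[0,\infty)$.\newline
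(i) $\tau(W)/\log^2n\pto v_\theta$, $|A(W)|/\log^2n\pto a_\theta$, and $r(W)/\log n\pto k_\theta$.\newline
(ii) The total variation distance between the laws of $(\Psi(W),r(W))$ and $(\nu\Psi(C),r(C))$ tends to zero.
\end{proposition}

\section{Implications for Factor Analysis and Knockoffs}

In factor analysis, a variable with zero unique variance is called a Heywood case. For almost all of the volume of $\mathcal{E}_n$, the minimum trace solution has about $2.78\log^2n$ variables that are not Heywood cases, and it uses $n-(\tfrac32+o(1))\log n$ common factors. The same description applies to the Pearson matrix of independent Gaussian variables when $2\leq T-n=o(\log n)$, although the population has no common factor and every unique variance equals one.

For Gaussian covariates with correlation matrix $C$, the semidefinite knockoff construction maximizes $\sum_is_i$ subject to $0\leq s_i\leq1$ and $\diag(s)\preceq2C$ (Cand\`es et al., 2018). If $s_i=0$, the knockoff is a copy of variable $i$ and cannot be told apart from it. Such zeros have been observed in examples by Chen et al.\ (2017) and Gimenez and Zou (2019). Under the conditions of Theorem~\ref{thm:LKJ}(i), $\tau(C)\pto0$, so $s=2\psi(C)$ with probability tending to one. All but $(a_\theta+o_p(1))\log^2n$ of the knockoffs are then copies.

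\section{Conclusion}

Letting the heights vary raises the trace of the best floor of a typical correlation matrix by a factor of order $\log^2n$. The optimal floor is sparse, its positive entries are asymptotically independent exponentials, and it lowers the rank by only $\tfrac32\log n$ to first order. The limits are on a logarithmic scale and we claim no rate of convergence, so they should not be used as numerical approximations at moderate $n$. We have not treated the limits for $\eta<1$, or the support and rank for $\eta\gg\log n$.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs of Main Results}

We write $L=\log n$, $V=\tau(W)$, $\Psi=\Psi(W)$, $A=A(W)$, and $K=W^{-1}$, and we assume $\eta\geq1$. The abbreviation w.h.p.\ means with probability tending to one. The matrix $U$ is Haar distributed and independent of $\Lambda$. We use three standard facts.

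\emph{(F1) Quadratic forms} (Laurent and Massart, 2000, lemma~1). For independent standard normal $\xi_k$ and $a_k\geq0$, the probability that $|\sum_ka_k(\xi_k^2-1)|$ exceeds $2\|a\|_2\sqrt y+2\|a\|_\infty y$ is at most $2e^{-y}$.

\emph{(F2) The $\varepsilon$-net theorem} (Haussler and Welzl, 1987; Blumer et al., 1989). Suppose a class of sets has VC dimension at most $q$, and $n\geq\max\{q,8/\varepsilon\}$. With probability at least $1-2(2en/q)^q2^{-\varepsilon n/2}$, an i.i.d.\ sample of size $n$ meets every set in the class that has probability at least $\varepsilon$.

\emph{(F3) Partitioned Wishart matrices} (Muirhead, 1982, theorem~3.2.10, whose proof by change of variables holds for real $\nu$). The Schur complement $\Sigma_J=(K_{JJ})^{-1}$ is $W_{|J|}(|J|+2\eta-1,I)$ and independent of $(W_{J^cJ^c},W_{J^cJ})$. Given $W_{J^cJ^c}$, the columns of $W_{J^cJ}$ are i.i.d.\ $N(0,W_{J^cJ^c})$.

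\medskip
\noindent{\bf Proof of Corollary~\ref{cor:stein}.}
Condition on $A$ and $S$, and let $\mathcal{D}=\sum_{i\in A}\psi_i\partial/\partial\psi_i$. Integration by parts in the density of Theorem~\ref{thm:exact} gives $\E[F\Delta]=-\E[\mathcal{D}F]$, with no boundary terms. The matrix $B=K^{1/2}\Psi K^{1/2}$ satisfies $0\preceq B\preceq I_n$, so $\mathcal{D}\tr(K\Psi)=\tr B-\tr B^2\geq0$ and $\mathcal{D}\Delta\geq-V/2$. Taking $F=\Delta/(1+V)$ yields
$$
\E\frac{\Delta^2}{1+V}\leq\frac12+\E\frac{|\Delta|}{1+V}\leq1+\frac12\E\frac{\Delta^2}{1+V}.
$$
The expectations are finite because $|\Delta|\leq\eta n+V$.\hfill$\square$

\medskip
The first lemma counts the small eigenvalues by means of the loop equation, as in Johansson (1998).

\begin{lemma}[Hard edge]\label{lem:edge}
For $s>0$ let $N(s)=\sum_ks/(\mu_k+s)$, $b=2\eta-2+s/n$, and $N_*(s)=\sqrt{s+b^2/4}-b/2$. Then
$$
\E N(s)\leq N_*(s)\leq\sqrt s\qquad\text{and}\qquad\E(N(s)-N_*(s))^2\leq\tfrac52.
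$$
If $\ell\rightarrow\infty$, $\ell=o(n)$, and $\eta/\ell\rightarrow\theta<\infty$, then $\ell^{-1}\sum_kf(\mu_k/\ell^2)\pto\int f\,d\rho_\theta$ for every piecewise continuous $f$ with $(1+u)f(u)$ bounded, and also for $f(u)=\phi(u/v)$, $v>0$.
\end{lemma}

\noindent{\bf Proof.}
The unordered eigenvalues of $W$ have density proportional to $\prod_k\lambda_k^{\eta-1}e^{-\lambda_k/2}\prod_{j<k}|\lambda_j-\lambda_k|$. Put $z=s/n$ and integrate by parts along the vector field with components $\lambda_k/(\lambda_k+z)$, which vanish on the boundary. After multiplication by $2z$ this gives
$$
\E[(N^2+bN-s+N_2)F(N)]=2\E[N_3F'(N)],
$$
where $N_2=\sum_kz^2/(\lambda_k+z)^2$ and $N_3=\sum_kz^2\lambda_k/(\lambda_k+z)^3$ lie in $[0,N]$. Note that $N_*^2+bN_*=s$. The choice $F=1$ and Jensen's inequality give $\E N\leq N_*$. The choice $F=N-N_*$ gives
$$
\E[(N-N_*)^2(N+N_*+b)]\leq2\E N+\E[N|N-N_*|]\leq\tfrac52\E N+\tfrac12\E[N(N-N_*)^2],
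$$
and hence $N_*\E(N-N_*)^2\leq\tfrac52N_*$.

Let $\hat\rho=\ell^{-1}\sum_k\delta_{\mu_k/\ell^2}$. For each $x>0$,
$$
\int\frac{x}{u+x}\hat\rho(du)=\frac{N(\ell^2x)}{\ell}\pto\sqrt{\theta^2+x}-\theta=\int\frac{x}{u+x}\rho_\theta(du),
$$
where the last integral is evaluated by substituting $u=\theta^2+y^2$. The functions $(1+u)/(u+x)$ span a dense subspace of the continuous functions on $[0,\infty]$. Hence $(1+u)^{-1}\hat\rho(du)$ converges weakly, in probability, to the atomless measure $(1+u)^{-1}\rho_\theta(du)$, which proves the claim for the first class of $f$. The logarithmic singularity of $\phi$ is negligible, because
$$
\E\int\log(1+\delta/u)\hat\rho(du)=\ell^{-1}\int_0^{\delta\ell^2}\E N(s)\frac{ds}{s}\leq2\sqrt\delta.\eqno\square
$$

\begin{lemma}[Gaussian rows]\label{lem:rows}
Let $h=\#\{k:\mu_k\leq L^{10}\}$. On an enlarged probability space there are vectors $z_1,\ldots,z_n$, i.i.d.\ $N(0,I_h)$ given $\Lambda$, such that w.h.p.\ $h\leq L^6$, $\mu_1\geq1/L$, and for all $i$,
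\begin{equation}\label{eq:couple}
\|(g_{ik})_{k\leq h}-z_i\|\leq n^{-1/3},\qquad\sum_{k>h}g_{ik}^2/\mu_k\leq8L^{-7/2},\qquad K_{ii}\leq L^2.
\end{equation}
Moreover, let $Y_h$ denote the leading $h\times h$ block of $Y$. Uniformly over $i$ and over all $Y\succeq0$ with $\tr(\Lambda Y)\leq L^3$,
\begin{equation}\label{eq:forms}
(g_i'Yg_i)^{1/2}=(z_i'Y_hz_i)^{1/2}+o_p(1).
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
We have $h\leq2N(L^{10})$, $\sum_{k>h}\mu_k^{-1}\leq2L^{-10}N(L^{10})$, and $\sum_k\mu_k^{-1}\leq(1+\mu_1^{-1})N(1)$. Also $\mu_1\leq s$ implies $N(s)\geq\tfrac12$. By Lemma~\ref{lem:edge} and Markov's inequality, $\sum_k\mu_k^{-1}=O_p(1)$, and w.h.p.\ $h\leq L^6$, $\mu_1\geq1/L$, and $\sum_{k>h}\mu_k^{-1}\leq L^{-9/2}$. The spherical bound $\Pr(|g_{ik}|>t)\leq2e^{-t^2/2}$ gives $\max_{i,k}g_{ik}^2\leq8L$ w.h.p. Since $K_{ii}=\sum_kg_{ik}^2/\mu_k$, the last two bounds in (\ref{eq:couple}) follow.

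Realize the first $h$ columns of $U$ as $Z(Z'Z)^{-1/2}$, where $Z$ is an $n\times h$ standard Gaussian matrix with rows $z_i'$. The first bound in (\ref{eq:couple}) follows from $\|Z'Z/n-I_h\|_F=O_p(L^6n^{-1/2})$ and $\max_i\|z_i\|^2=O_p(L^6)$. Finally, $\tr(\Lambda Y)\leq L^3$ implies $Y\preceq L^3\Lambda^{-1}$, so (\ref{eq:forms}) follows from (\ref{eq:couple}) and the triangle inequality for the seminorm defined by $Y$.\hfill$\square$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:wishart}(i).}
Write $v=v_\theta$, $\kappa=\kappa_\theta$, and $x_k=\mu_k/(vL^2)$. Probabilities for the $z_i$ are conditional on $\Lambda$, and $P=N(0,I_h)$. In (\ref{eq:dual}) we substitute $X=nUYU'$, so that $X_{ii}=g_i'Yg_i$ and $\tr(WX)=\tr(\Lambda Y)$.

\textit{Step~1 (upper bound for the value).} Let
$$
s_k=\min\{1,x_k\},\qquad t=\sum_k(1-s_k),\qquad Y_*=t^{-1}\diag(s_k^{-1}-1).
$$
Then $\tr(\Lambda Y_*)=vL^2$. By Lemma~\ref{lem:edge} with $\ell=L$, we have $t/L\pto c_0$ for a constant $c_0>0$, and $\sum_k\phi(x_k)/L\pto1$. Put $f(z)=z'(Y_*)_hz$ and $Q_*=N(0,\diag(s_1,\ldots,s_h))$. Since
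$$
\frac{dP}{dQ_*}(z)=\exp\Bigl\{-\sum_k\phi(x_k)+\frac t2(f(z)-1)\Bigr\},
$$
we obtain, for fixed $\delta$ of either sign and uniformly over Borel sets $\mathcal{B}$,
\begin{equation}\label{eq:tilt}
nP(\{f\leq1+\delta\}\cap\mathcal{B})\leq n^{c_0\delta/2+o_p(1)}Q_*(\mathcal{B}).
\end{equation}
Taking $\delta<0$ shows that $\min_if(z_i)\geq1-o_p(1)$. By (\ref{eq:forms}), a multiple $(1+o_p(1))Y_*$ is dual feasible, so $V\leq(v+o_p(1))L^2$.

\textit{Step~2 (lower bounds for the value and the nullity).} Fix $\bar v>0$ and $\delta\in(0,\tfrac12)$, and let $Y$ be a dual solution. We claim that w.h.p.
\begin{equation}\label{eq:claim}
V\leq(1-2\delta)\bar vL^2\quad\text{implies}\quad\sum_{k\leq\rank Y}\phi\Bigl(\frac{\mu_k}{\bar vL^2}\Bigr)\geq L-L^{3/4}.
\end{equation}
By feasibility and (\ref{eq:forms}), w.h.p.\ the set $\mathcal{B}=\{z:z'Y_hz<1-\delta\}$ contains no $z_i$. Sets of this form are half-spaces in the variables $zz'$, so their VC dimension is at most $h^2+1\leq L^{12}+1$. By (F2), $P(\mathcal{B})<L^{14}/n$ w.h.p., even though $Y$ depends on the $z_i$.

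Let $\tilde\mu_1\leq\tilde\mu_2\leq\cdots$ be the eigenvalues of the compression of $\Lambda_h$ to the range of $Y_h$. There are at most $\rank Y$ of them, and $\tilde\mu_k\geq\mu_k$ by interlacing. Let $Q$ be the centered Gaussian law with variances $\tilde s_k=\min\{1,\tilde\mu_k/(\bar vL^2)\}$ along the corresponding eigenvectors, and unit variance in the orthogonal directions. Under the premise of (\ref{eq:claim}),
$$
\E_Q[z'Y_hz]\leq\tr(\Lambda_hY_h)/(\bar vL^2)\leq1-2\delta,
$$
so $Q(\mathcal{B})\geq\delta$ by Markov's inequality. Under $Q$, the variable $\log(dQ/dP)$ has mean $H=\sum_k\phi(\tilde s_k)$ and variance $\tfrac12\sum_k(1-\tilde s_k)^2\leq2H$. Chebyshev's inequality therefore gives
$$
P(\mathcal{B})\geq\tfrac\delta2\exp\{-H-2\sqrt{H/\delta}\}.
$$
Comparing the two bounds on $P(\mathcal{B})$ yields $H\geq L-O(\sqrt L)$. As $\phi$ is nonincreasing, (\ref{eq:claim}) follows.

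If $\bar v<v$, Lemma~\ref{lem:edge} shows that the conclusion of (\ref{eq:claim}) fails w.h.p., even for the sum over all $k$. Together with Step~1, this proves $V/L^2\pto v$. Next fix $u<v$, and choose $\bar v>v$ so close to $v$ that $\int_0^u\phi(y/\bar v)\rho_\theta(dy)<1$. For small $\delta$ the premise of (\ref{eq:claim}) holds w.h.p., and the conclusion forces $\rank Y>\#\{k:\mu_k\leq uL^2\}$. By (\ref{eq:KKT}), $r(W)\geq\rank Y$. Letting $u\uparrow v$ gives $r(W)\geq(k_\theta-o_p(1))L$.

\textit{Step~3 (the variables that carry the floor).} Let $w_i=\psi_i/V$, so that $\sum_iw_i=1$. By (\ref{eq:rows}), $\sum_iw_ig_i'Y_*g_i\leq vL^2/V=1+o_p(1)$. Combining this with (\ref{eq:forms}) and $\min_if(z_i)\geq1-o_p(1)$ gives
\begin{equation}\label{eq:weight}
\textstyle\sum_iw_i|f(z_i)-1|=o_p(1).
\end{equation}
Put $q(z)=\sum_{k\leq h}\min\{1,x_k^{-1}\}z_k^2$. By (\ref{eq:couple}), uniformly in $i$,
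$$
vL^2K_{ii}=tf(z_i)+q(z_i)+o_p(1).
$$
By Lemma~\ref{lem:edge}, $t+\E_{Q_*}q=\sum_{k\leq h}\min\{1,x_k^{-1}\}=(\kappa+o_p(1))L$. Fact (F1) gives $\max_iq(z_i)=O_p(L)$. It also gives, for fixed $\varepsilon>0$, a constant $c>0$ such that w.h.p.\ $Q_*(|q-\E_{Q_*}q|>\varepsilon L)\leq n^{-c}$. By (\ref{eq:tilt}) with $\delta>0$ small, w.h.p.\ every $i$ with $f(z_i)\leq1+\delta$ satisfies $|q(z_i)-\E_{Q_*}q|\leq\varepsilon L$. The other indices have total weight $o_p(1)$ by (\ref{eq:weight}). Since $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:precision}
\textstyle\sum_iw_i|vLK_{ii}-\kappa|=o_p(1).
\end{equation}
In particular $\tr(K\Psi)=(\kappa+o_p(1))L$. Corollary~\ref{cor:stein} gives $\Delta=O_p(L)$, and therefore $|A|/L^2\pto\tfrac12v-\theta\kappa=a_\theta$.

\textit{Step~4 (the weights are spread out).} Since $a_\theta>0$, we can fix $\gamma>0$ with $2\theta\kappa/v<1-\gamma$. Call $i$ regular if $2(\eta-1)K_{ii}\leq1-\gamma$ and $K_{ii}\leq L^{-3/4}$. By (\ref{eq:precision}), the other indices have total weight $o_p(1)$.

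Condition on $A$, $S$, and all $\psi_j$ with $j\neq i$, where $i\in A$. Then $1/K_{ii}=c+\psi_i$ for a fixed $c\geq0$, and by Theorem~\ref{thm:exact} the density of $\psi_i$ is $p(y)\propto(c+y)^{\eta-1}e^{-y/2}$ on $(0,\infty)$. At any $y>\sqrt L$ that makes $i$ regular, we have for large $n$
$$
p(y)/p(y-\sqrt L)=(1-\sqrt LK_{ii})^{-(\eta-1)}e^{-\sqrt L/2}\leq e^{-\gamma\sqrt L/3}.
$$
So the conditional probability that $i$ is regular and $\psi_i>\sqrt L$ is at most $e^{-\gamma\sqrt L/3}$. A union bound on the event $|A|\leq L^3$ shows that w.h.p.\ this happens for no $i$. Since $V/L^2\pto v$,
\begin{equation}\label{eq:spread}
\max_{|J|\leq L^{5/4}}\sum_{i\in J}w_i=o_p(1).
\end{equation}

\textit{Step~5 (upper bound for the nullity).} By (\ref{eq:rows}), $r(W)$ is the multiplicity of the eigenvalue one of $B=\Lambda^{-1/2}(\sum_i\psi_ig_ig_i')\Lambda^{-1/2}$. Fix $\varepsilon\in(0,1)$ and $R>2$, and split the coordinates into
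$$
J_0=\{k:x_k\leq1+\varepsilon\},\qquad J_1=\{k:1+\varepsilon<x_k\leq R\},\qquad J_2=\{k:x_k>R\}.
$$
Write $B=FF'$, let $F_j$ be the rows of $F$ in $J_j$, and let $B_j=F_jF_j'$. By interlacing, $F_1'F_1+F_2'F_2$ has at least $r(W)-|J_0|$ eigenvalues that are at least one. Weyl's inequality then gives
\begin{equation}\label{eq:count}
r(W)\leq|J_0|+\#\{\text{eigenvalues of }B_1\text{ above }1-\varepsilon/4\}+(4/\varepsilon)\tr B_2.
\end{equation}
For the last term, $\sum_{k\in J_2}x_k^{-1}\leq2N(RvL^2)/R\leq3L\sqrt{v/R}$ w.h.p., and each summand is at most $1/R$. Hence (\ref{eq:couple}) and (F1) with $y=2L$ give, w.h.p.,
$$
\tr B_2\leq\frac{V}{vL^2}\max_i\sum_{k\in J_2}\frac{g_{ik}^2}{x_k}\leq\frac{c_1L}{\sqrt R},
$$
where $c_1$ depends only on $\theta$.

We show that w.h.p.\ the middle term of (\ref{eq:count}) is less than $m=\lceil\varepsilon L\rceil$. Suppose it is not, and let $y_i$ be the restriction of $z_i$ to $J_1$. Since $(1-\varepsilon/4)(1+\varepsilon)>1+\varepsilon/2$, it follows from (\ref{eq:couple}) and $V/L^2\pto v$ that some orthogonal projection $\Pi$ of rank $m$ satisfies $\sum_iw_i\|\Pi y_i\|^2\geq(1+\varepsilon/2)m$. Both $|J_1|$ and $\max_i\|y_i\|^2$ are w.h.p.\ at most a constant times $L$. We may therefore replace $\Pi$ by a member of an operator-norm net of rank-$m$ projections, with constant mesh and $e^{O(L^2)}$ elements, and retain
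\begin{equation}\label{eq:contra}
\textstyle\sum_iw_i\|\Pi y_i\|^2\geq(1+3\varepsilon/8)m.
\end{equation}

For a fixed $\Pi$, call $i$ exceptional if $f(z_i)\leq1+\delta$ and $\|\Pi y_i\|^2>(1+\varepsilon/4)m$. The coordinates in $J_1$ are standard normal under $Q_*$. By (F1) and (\ref{eq:tilt}) with $\delta>0$ small, the expected number of exceptional indices is at most $n^{-c}$ for some $c>0$. The rows are independent, so the probability of at least $L^{5/4}$ exceptional indices is at most $e^{-cL^{9/4}}$. This survives a union bound over the net. By (\ref{eq:weight}) and (\ref{eq:spread}), the exceptional indices and those with $f(z_i)>1+\delta$ have total weight $o_p(1)$. The left side of (\ref{eq:contra}) is therefore at most $(1+\varepsilon/4)m+o_p(L)$, a contradiction.

Thus $r(W)/L\leq\rho_\theta[0,(1+\varepsilon)v]+\varepsilon+4c_1/(\varepsilon\sqrt R)+o_p(1)$. Let $R\rightarrow\infty$ and then $\varepsilon\downarrow0$.\hfill$\square$

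\medskip
\noindent{\bf Proof of Proposition~\ref{prop:wishart}(ii).}
\textit{Step~1 (restriction to a subset).} For positive definite $M$ and nonempty $J$, let $\Sigma_J$ be the Schur complement of $M_{J^cJ^c}$, and let $\beta_j'$, $j\notin J$, be the rows of $M_{J^cJ^c}^{-1}M_{J^cJ}$. A diagonal matrix supported on $J$ is a floor of $M$ if and only if its $J$-block is a floor of $\Sigma_J$, and the two residuals have equal nullity. Dual solutions are supergradients of the concave function $\tau$, so the dual solution $X(\cdot)$ is unique almost everywhere. For almost every $M$,
\begin{equation}\label{eq:restrict}
A(M)\subseteq J\quad\text{if and only if}\quad\beta_j'X(\Sigma_J)\beta_j\geq1\text{ for all }j\notin J,
\end{equation}
and in that case $\Psi(M)$ is $\Psi(\Sigma_J)$ padded with zeros, and $X(M)_{jj}=\beta_j'X(\Sigma_J)\beta_j$.

To see this, let $E$ be the $n\times|J|$ matrix with the identity in rows $J$ and $-\beta_j'$ in row $j\notin J$, so that $E'ME=\Sigma_J$. If the inequalities hold, then $EX(\Sigma_J)E'$ is dual feasible with value $\tau(\Sigma_J)$. This direction holds for every $M$. Conversely, if $A(M)\subseteq J$, the rows $J^c$ of (\ref{eq:KKT}) give $X(M)=EX(M)_{JJ}E'$. Then $X(M)_{JJ}$ is optimal for $\Sigma_J$ and so equals $X(\Sigma_J)$.

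\textit{Step~2 (a margin off the support).} Take $M=W$ and $J=\{j\}^c$, and set $f_j=\beta_j'X(\Sigma_J)\beta_j$. Then $j\in A$ if and only if $f_j<1$. Let $G_j$ be the event that $\tau(\Sigma_J)\leq L^3$ and $\rank X(\Sigma_J)\leq L^3$. By part (i) and Step~1, w.h.p.\ $G_j$ holds for every $j\notin A$.

By (F3), given $\Sigma_J$ and $W_{jj}$, the variable $f_j$ is a quadratic form in $\rank X(\Sigma_J)$ independent standard normals. Dilating a set in $\mathbb{R}^k$ by a factor $a\geq1$ multiplies its Gaussian measure by at most $a^k$. With $\varepsilon=n^{-1/4}$ this gives
$$
\Pr(1\leq f_j<1+\varepsilon,\ G_j)\leq\bigl((1+\varepsilon)^{L^3/2}-1\bigr)\Pr(j\in A,\ G_j).
$$
On $G_j$ we have $V\leq L^3+\psi_j\leq L^3+1/K_{jj}$, where $1/K_{jj}\sim\chi^2_{2\eta}$. Since $|A|\leq V/2+\Delta$, Corollary~\ref{cor:stein} gives
$$
\sum_j\Pr(j\in A,\ G_j)\leq\E[|A|\mathbf{1}\{V\leq2L^3\}]+n\Pr(\chi^2_{2\eta}>L^3)=O(L^3).
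$$
Summing over $j$, we find that w.h.p.\ $X(W)_{jj}\geq1+n^{-1/4}$ for all $j\notin A$.

\textit{Step~3 (a good event).} Let $G$ be the event that this margin holds, that $|A|\leq L^3$, that $\max_i|W_{ii}/\nu-1|\leq n^{-2/5}$, and that for $J=A$ we have $\max_i(\Sigma_J)_{ii}\leq L^5$ and $\max_j\|\beta_j\|^2\leq L^7$. For a fixed $J$ with $|J|\leq L^3$, (F3) gives
$$
(\Sigma_J)_{ii}\sim\chi^2_{|J|+2\eta-1},\qquad\|\beta_j\|^2/(W_{J^cJ^c}^{-1})_{jj}\sim\chi^2_{|J|}.
$$
Each exceeds $L^5$ with probability at most $e^{-L^5/4}$, and there are $O(e^{L^4})$ sets $J$. Also $(W_{J^cJ^c}^{-1})_{jj}\leq K_{jj}\leq L^2$ w.h.p. Hence $\Pr(G)\rightarrow1$.

\textit{Step~4 (change of measure).} Fix $J$ with $m=|J|\leq L^3$ and write $\Sigma=\Sigma_J$. For $i\in J$ and $j\notin J$ put
$$
R_i=W_{ii}-\Sigma_{ii},\qquad\gamma_{ji}=\beta_{ji}\sqrt{W_{jj}/R_i}.
$$
The columns of $W_{J^cJ^c}^{-1/2}W_{J^cJ}$ are standard Gaussian with squared lengths $R_i$, and $\Gamma=(\gamma_{ji})$ depends only on their directions and on $W_{J^cJ^c}$. Thus $\Sigma$, $(R_i)$, and $\Gamma$ are independent, with $R_i$ i.i.d.\ $\chi^2_{n-m}$. The Schur complement and the regression coefficients of $\nu C$ are
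$$
\tilde\Sigma_{ik}=\nu\Sigma_{ik}/\sqrt{W_{ii}W_{kk}},\qquad\tilde\beta_{ji}=\gamma_{ji}\sqrt{1-\tilde\Sigma_{ii}/\nu}.
$$
In particular $\tilde\Sigma$ is also independent of $\Gamma$.

The matrices $\Sigma$ and $\tilde\Sigma$ have the same correlation matrix, which is independent of either diagonal. With $\nu_0=m+2\eta-1$, their diagonal entries are i.i.d.\ $\chi^2_{\nu_0}$ and i.i.d.\ $\nu\operatorname{Beta}(\tfrac{\nu_0}2,\tfrac{\nu-\nu_0}2)$, respectively. On $(0,L^5]$ the ratio of these two densities is $1+O(L^{10}/n)$. The density of $(\tilde\Sigma,\Gamma)$ with respect to the law of $(\Sigma,\Gamma)$ is therefore $1+o(1)$ wherever all diagonal entries are at most $L^5$, uniformly in $J$.

Let $\mathcal{K}_J$ be the set of pairs $(\Sigma,\Gamma)$ such that $\Psi(\Sigma)$ has full support and, for all $i$ and $j$,
$$
\Sigma_{ii}\leq L^5,\qquad\|\gamma_j\|^2\leq2L^7,\qquad\gamma_j'X(\Sigma)\gamma_j\geq1+n^{-1/3}.
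$$
Full support implies $\|X(\Sigma)\|\leq\tr X(\Sigma)=m$. On $G\cap\{A=J\}$ we have $\beta_{ji}=\gamma_{ji}(1+O(n^{-2/5}))$, so that $\|X(\Sigma)^{1/2}(\beta_j-\gamma_j)\|=O(L^5n^{-2/5})$. Hence $(\Sigma,\Gamma)\in\mathcal{K}_J$ on this event. If instead $(\tilde\Sigma,\Gamma)\in\mathcal{K}_J$, then $\tilde\beta_{ji}=\gamma_{ji}(1+O(L^5/n))$, so the inequalities in (\ref{eq:restrict}) hold for $\nu C$ and $A(C)=J$. In the two cases, the optimal floor and the nullity are the same function of the Schur complement. Summing over $J$ gives, uniformly over Borel sets $\mathcal{B}$,
$$
\Pr\{(\nu\Psi(C),r(C))\in\mathcal{B}\}\geq(1-o(1))\Pr\{(\Psi(W),r(W))\in\mathcal{B}\}-\Pr(G^c).
$$
This proves convergence in total variation.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:LKJ}.}
The first three limits in (i) follow from Proposition~\ref{prop:wishart} and $\nu\sim n$. Since $\max_i|W_{ii}/\nu-1|\pto0$, both $\tau$ and each ordered eigenvalue of $\nu C$ are within a factor $1+o_p(1)$ of those of $W$. It remains to study the ratio $V/\mu_1$, which is at least one. Put $e_n=n(\sqrt\nu-\sqrt n)^2$. Along subsequences we may assume that $\eta/n\rightarrow c\in[0,\infty]$, and $e_n\sim\eta^2$ if $c=0$ and $\eta\rightarrow\infty$.

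\textit{Step~1 (the smallest eigenvalue).} We show that $\mu_1\geq(1-o_p(1))e_n$ whenever $\eta\rightarrow\infty$. A $W_m(\nu_0,I_m)$ matrix has the spectrum of $BB'$, where $B$ is bidiagonal with independent entries, $\chi_{\nu_0},\ldots,\chi_{\nu_0-m+1}$ on the diagonal and $\chi_{m-1},\ldots,\chi_1$ below it (Silverstein, 1985; Dumitriu and Edelman, 2002). Gershgorin's theorem for $(B+B')/2$ and the concentration of $\chi_k$ around $\sqrt k$ show that the smallest singular value of $B$ is at least $\sqrt{\nu_0}-\sqrt m-O_p(\sqrt{\log m})$. If $c>0$, take $m=n$.

If $c=0$, fix $R$ and let $J=\{1,\ldots,m\}$ with $m=\lceil R\eta\rceil$. Restricting $K\succeq\mu_1^{-1}(g_{i1}g_{j1})_{i,j}$ to $J$ and using (F3), we get
$$
\mu_1\geq\lambda_{\min}(\Sigma_J)\sum_{i\in J}g_{i1}^2\geq(1-o_p(1))\,\eta^2R\bigl(\sqrt{R+2}-\sqrt R\bigr)^2.
$$
The last factor, including $R$, tends to one as $R\rightarrow\infty$.

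In case (i), Lemma~\ref{lem:edge} gives $\mu_1\leq(\theta^2+o_p(1))L^2$. Hence $\mu_1/L^2\pto\theta^2$, which completes the proof of (i).

\textit{Step~2 (the value when $\eta/L\rightarrow\infty$).} If $c=\infty$, then $V\leq\tr W=(1+o_p(1))e_n$. Otherwise fix $\varepsilon>0$ and let $m=\#\{k:\mu_k\leq(1+\varepsilon)e_n\}$. Then $m/L\pto\infty$. For $c=0$ this follows from Lemma~\ref{lem:edge} with $\ell=\eta$. For $c>0$ it follows from the Marchenko--Pastur limit with ratio $1/(1+2c)$ in Hansen (2026, theorem~4). Let $\Pi$ be the projection onto the first $m$ eigenvectors. Given $\Lambda$, each $\Pi_{ii}$ is $\operatorname{Beta}(\tfrac m2,\tfrac{n-m}2)$, so $\min_i\Pi_{ii}\geq(1-o_p(1))m/n$. Taking $X=\Pi/\min_i\Pi_{ii}$ in (\ref{eq:dual}) gives $V\leq(1+\varepsilon+o_p(1))e_n$. With Step~1, this proves (ii).\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:uniform}.}
For $\theta=0$ we have $\rho_0(du)=du/(\pi\sqrt u)$, and
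$$
\int\phi(u/v)\rho_0(du)=\frac{\sqrt v}{2\pi}\int_0^1\frac{x-1-\log x}{\sqrt x}\,dx=\frac{4\sqrt v}{3\pi}.
$$
Thus $v_0=9\pi^2/16$, $a_0=v_0/2$, and $k_0=2\sqrt{v_0}/\pi=3/2$. The three limits are Theorem~\ref{thm:LKJ}(i) with $\eta=1$. The last statement combines Theorem~\ref{thm:exact} with Proposition~\ref{prop:wishart}(ii).\hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics}, 43:2055--2085.

Bentler, P. M. and Woodward, J. A. (1980). Inequalities among lower bounds to reliability: With applications to test construction and factor analysis. \emph{Psychometrika}, 45:249--267.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36:929--965.

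Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: Model-X knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society B}, 80:551--577.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28:1099--1135.

Chen, J., Hou, A., and Hou, T. Y. (2017). A prototype knockoff filter for group selection with FDR control. arXiv:1706.03400.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. \emph{Journal of Mathematical Physics}, 43:5830--5847.

Dyer, M. E., Frieze, A. M., and McDiarmid, C. J. H. (1986). On linear programs with random costs. \emph{Mathematical Programming}, 35:3--16.

Esfandiari, H. and Hajiaghayi, M. (2026). Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.

Gimenez, J. R. and Zou, J. (2019). Improving the stability of the knockoff procedure: Multiple simultaneous knockoffs and entropy maximization. \emph{Proceedings of AISTATS}.

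Hansen, P. R. (2026). Correlation matrices in high dimensions: Volume, spectrum, and extremes. arXiv:2608.04162.

Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. \emph{Discrete and Computational Geometry}, 2:127--151.

Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Mathematical Journal}, 91:151--204.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28:1302--1338.

Ledermann, W. (1940). On a problem concerning matrices with variable diagonal elements. \emph{Proceedings of the Royal Society of Edinburgh}, 60:1--17.

Lewandowski, D., Kurowicka, D., and Joe, H. (2009). Generating random correlation matrices based on vines and extended onion method. \emph{Journal of Multivariate Analysis}, 100:1989--2001.

Montanari, A. and Sen, S. (2016). Semidefinite programs on sparse random graphs and their application to community detection. \emph{Proceedings of STOC}, 814--827.

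Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Shapiro, A. (1982). Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. \emph{Psychometrika}, 47:187--199.

Shapiro, A. and ten Berge, J. M. F. (2000). The asymptotic bias of minimum trace factor analysis, with applications to the greatest lower bound to reliability. \emph{Psychometrika}, 65:413--425.

Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Annals of Probability}, 13:1364--1368.

ten Berge, J. M. F., Snijders, T. A. B., and Zegers, F. E. (1981). Computational aspects of the greatest lower bound to the reliability and constrained minimum trace factor analysis. \emph{Psychometrika}, 46:201--213.

}
\end{document}
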